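# The Limits of Multiple Importance Resampling: Cubic Rates and Lossless Weights for Guided Speculative Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rowan and Khisti [1] combine several draft models by multiple importance sampling (MIS) and show that the balance heuristic minimizes an $O(1/N)$ upper bound on the KL divergence from the reward-tilted target. We ask how small valid MIS weights can make the divergence itself. For bounded importance ratios the minimax answer is $\Theta(N^{-3})$, whereas the balance heuristic incurs $\Omega(N^{-2})$. A closed-form perturbation of the balance heuristic attains the cubic rate without the normalizing constant. Under a moment bound of order $\theta\ge3$, the minimax rate is $\Theta(N^{-3+3/\theta})$. For each instance with bounded ratios, the optimum is governed by their *lower* tail. We also give a necessary and sufficient condition for MIS resampling to be exactly lossless with finitely many drafts.

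## I. Introduction

Many test-time scaling methods for large language models draw $N$ candidate reasoning steps and keep one. Soft best-of-$N$ (BoN) sampling [2] makes this choice by importance resampling, so that the output approximates a reward-tilted distribution. Guided Speculative Inference (GSI) [3] draws the candidates from a cheaper model. Rowan and Khisti [1] extend GSI to an ensemble of drafters, which introduces a new design variable, the MIS weights. They prove that the balance heuristic minimizes their KL bound, and they caution that it need not minimize the divergence.

We study the true minimum. It behaves quite differently from the bound, because the best weights deliberately add variance. Resampling favors steps whose weight is spread thinly over many positions in the pool. Concentrating part of such a step's weight on one position lowers its selection probability and keeps the scheme valid. Used in the right amount, this gains a factor of $N$ over the balance heuristic in the worst case, and on many instances it removes the error entirely. Our converses show what limits the gain: steps that the drafters propose far more often than the target wants them.

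## II. Problem Setup and Related Work

Let $\mathcal X^*$ be the countable set of reasoning steps, $\pi_b$ the base model and $r\in[0,R]$ the reward. We write $q=\pi_be^{\beta r}/Z$ for the tilted target and $\mathcal S$ for its support. There are $K\ge1$ drafters $p_1,\dots,p_K$ whose supports together cover $\mathcal S$. We assume that no drafter is deterministic, so that

$$\eta:=1-\max_{j,x}p_j(x)>0.$$

Drafter $j$ fills a set $I_j$ of $M$ positions, giving $N=MK$ independent drafts $X_i\sim\pi_i$, where $\pi_i=p_j$ for $i\in I_j$.

As in [1], nonnegative weights $m_1,\dots,m_N$ are *valid* if, for every $x\in\mathcal S$,

$$\sum_i m_i(x)=1,\qquad \pi_i(x)=0\implies m_i(x)=0.$$

Each position has its own function $m_i$, even when two positions share a drafter. Put $W_i(x)=m_i(x)q(x)/\pi_i(x)$, taken to be zero if $q(x)\pi_i(x)=0$, and

$$T=\sum_iW_i(X_i),\qquad T_{-i}=T-W_i(X_i),\qquad \mu_i=\mathbb E\,W_i(X_i)=\mathbb E_q\,m_i .$$

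The scheme outputs $X_i$ with probability $W_i(X_i)/T$. Validity gives $\mathbb ET=\sum_i\mu_i=1$, so the unnormalized total weight is an unbiased estimate of $Z$.

We denote the output law by $\tilde\pi$ and set $\rho=\tilde\pi/q$ on $\mathcal S$. If $T=0$, nothing is output, so $\tilde\pi$ may have mass below one. Our KL bounds remain true under any fallback on that event. A *randomized* scheme draws valid weights independently of the $N$ drafts. The quantity of interest is

$$D_N^*=\inf D_{\rm KL}(q\Vert\tilde\pi),$$

where the infimum is over all deterministic and randomized valid schemes.

### A. The Balance Heuristic

Let $\psi=\frac1K\sum_jp_j$, $w=q/\psi$ and $u=w/N$. The balance heuristic [4] is $\bar m_i=\pi_i/(N\psi)$. It gives every draft of $x$ the weight $u(x)$, and we write $\bar T$ and $\bar T_{-i}$ for its totals. It minimizes the right side of the bound

$$D_{\rm KL}(q\Vert\tilde\pi)\le\log\Big(1+e^{2\beta R}\sum_{x}\sum_i\frac{m_i(x)^2\pi_b(x)^2}{\pi_i(x)}\Big)\tag{1}$$

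from [1, Ths. 1 and 3]. Instance-dependent weights that minimize integration variance were found by Kondapaneni et al. [5], and MIS weights for resampling are used in rendering [6]. We know of no earlier work that optimizes the resampled law over valid weights.

### B. The Bias of Importance Resampling

For one proposal, ordinary resampling has bias of order $1/N$ [7], [8]. In particular, on a finite space with $w>0$, [8, Th. 2.1] gives

$$N(\mathbb E_{\tilde\pi}g-\mathbb E_qg)\to-\operatorname{Cov}_q(g,w)$$

for every function $g$. By Pinsker's inequality, the balance heuristic therefore has divergence $\Omega(N^{-2})$ already for identical drafters $(\frac12,\frac12)$ and $q=(\frac14,\frac34)$.

### C. Other Selection Rules

For one proposal, rules outside the MIS class are known to improve on ordinary resampling. Skare et al. [7] divide each weight by the sum of the others. The uniform race of Shin et al. [9] has total variation error at most $(1-1/\sup w)^N$. It has the same output law as independent Metropolis–Hastings, and both dominate ordinary resampling in every $f$-divergence [9], [10]. Those comparisons concern the single choice $m_i=1/N$. Our converses show that a worst-case separation persists against *all* valid weights.

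Our constructions are closest in spirit to rejection control [11], which randomly raises or kills small weights while preserving their means. Here the weights must sum to one in every realization, and this constraint produces the cubic rate.

## III. Optimal MIS Weights for Resampling

Two further quantities will be needed:

$$v(x)=\max_{j:\,p_j(x)>0}\frac{q(x)}{p_j(x)},\qquad \Delta=\min_{\alpha}\Big\|q-\sum_j\alpha_jp_j\Big\|_1,$$

where $\alpha$ ranges over the probability simplex. The first is the largest resampling weight that a valid scheme can give to $x\in\mathcal S$. Since $\mathbb E_q[1/v]\le K$,

$$q(v\le s)\le Ks\qquad(s>0).\tag{2}$$

If $\Delta=0$, then $\inf v>0$, because $v$ is at least the smallest positive mixture coefficient.

### A. Theoretical Analysis

We begin with two-sided bounds on the output law. Let

$$\phi(a)=\mathbb E\frac1{a+T},\qquad A=\mathbb E\Big[\sum_i\frac{W_i(X_i)^2}{T^2};\,T>0\Big].$$

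**Lemma 1.** *For deterministic valid weights and $x\in\mathcal S$,*

$$\rho(x)=\sum_{i:\,m_i(x)>0}m_i(x)\,\mathbb E\frac1{W_i(x)+T_{-i}},\tag{3}$$

$$\phi(v(x))\le\rho(x)\le\phi\big(u(x)/2\big)+2A\,\frac{\max_jp_j(x)}{q(x)}.\tag{4}$$

The proof is in Appendix A. Identity (3) also underlies the analyses in [1], [2]. Expanding it informally gives

$$\rho(x)\approx1+\operatorname{Var}T-b(x),\qquad b(x):=\sum_im_i(x)\big(W_i(x)-\mu_i\big).\tag{5}$$

Since $\mathbb E_qb=\operatorname{Var}T$, a second-moment bound such as (1) controls the mean of $b$. The divergence instead depends on how much $b$ varies. We should therefore raise $b$ to a common level of order $1/N$, which is impossible at steps with $v\ll1/N$. The next two theorems make this precise.

**Theorem 1.** *Every valid scheme, randomized or not, satisfies*

$$D_{\rm KL}(q\Vert\tilde\pi)\ge\frac{s^2}4\,q(v\le s),\qquad s=\frac{\Delta^2}{16N}.$$

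**Theorem 2.** *There is a universal constant $C$ with the following property. If $1/M\le c\le1/6400$ and $q(u>c)\le1/2$, then some deterministic valid weights satisfy*

$$D_{\rm KL}(q\Vert\tilde\pi)\le C\Big(c^2\,q(v\le Cc/\eta)+\mathbb E_q[u^2;u>c]+e^{-1/(16c)}\Big).$$

The proofs are in Appendices B and C. Taking $c=K\sup w/N$ shows that the two bounds have the same form on every instance with bounded ratios.

**Corollary 1.** *If $\sup w<\infty$, there is a constant $L$, depending only on the target and drafters, such that for all large $N$,*

$$\frac{q\big(v\le 1/(LN)\big)}{LN^2}\le D_N^*\le\frac{L\,q(v\le L/N)}{N^2}+Le^{-N/L}.$$

When $\Delta=0$, the left side vanishes for large $N$. In general, if $q(v\le s)\asymp s^a$ as $s\to0$, then $D_N^*\asymp N^{-2-a}$, and (2) forces $a\ge1$. The next theorem, proved in Appendix D, shows that the resulting cubic rate is sharp and extends it to unbounded ratios.

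**Theorem 3.** *For each $K\ge1$ there is a constant $C_K$ with the following property. Let $\theta\in[3,\infty]$ and $B\ge4$, and suppose that $\tau:=BN^{1/\theta-1}\le1/C_K$. Then*

$$\tau^3/C_K\le\sup D_N^*\le C_K\tau^3,$$

*where the supremum is over instances with $\eta\ge1/2$ and $\|w\|_{L^\theta(\psi)}\le B$.*

Thus valid weights can beat the order $N^{-2}$ uniformly over a moment class exactly when $\theta>3$. The balance heuristic is then polynomially suboptimal.

### B. A Closed-Form Choice for the MIS Weights

The weights in Theorem 2 come from a fixed point and depend on the whole instance. For bounded ratios, the cubic rate can be reached explicitly. Suppose that $w\le B$ and $M\ge2$. Let $J(x)$ maximize $p_j(x)$ over $j$, and put $z(x)=q(x)/p_{J(x)}(x)$.

1. Draw one extra pilot step $Y_j\sim p_j$ from each drafter.
2. Independently for each $x\in\mathcal S$, draw a position $\sigma(x)$ uniformly from $I_{J(x)}$.
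3. Define $h(x)$ and $t(x)\ge0$ by
$$h(x)=B-w(x)+\sum_j\frac{p_j(x)}{K\psi(x)}w(Y_j),\qquad t(x)^2=\min\Big\{\frac1{K^2},\ \frac{h(x)}{K(M-1)z(x)(1-p_{J(x)}(x))}\Big\}.$$
4. Resample using
$$m_i(x)=\bar m_i(x)+t(x)\Big(\mathbf 1\{i=\sigma(x)\}-\tfrac1M\mathbf 1\{i\in I_{J(x)}\}\Big).\tag{6}$$

**Theorem 4.** *The weights (6) are valid, and they satisfy $D_{\rm KL}(q\Vert\tilde\pi)\le CN^{-3}$ for $N\ge C$, where $C$ depends only on $B$, $K$ and $\eta$.*

The proof is in Appendix E. Steps 2–4 need only be carried out for the distinct steps that appear in the pool. The ratio $h/z$ is unchanged when $q$ and $B$ are both multiplied by $Z$. Beyond what the balance heuristic computes, the procedure therefore needs only the $K$ pilots and an upper bound on $\pi_be^{\beta r}/\psi$.

### C. Lossless Resampling

Call a scheme *lossless* if $\tilde\pi=q$ with no fallback. Equivalently, its self-normalized estimator is almost surely defined and is unbiased for every bounded test function.

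**Theorem 5.** *The following are equivalent.*

*(a) For some $M$, some valid scheme is lossless.*

*(b) For all large $M$, some deterministic valid scheme is lossless.*

*(c) We have $\inf_{\mathcal S}v>0$, and for some $M$, some rule of any kind that returns one of the drafts has output law $q$.*

*Moreover, if $\kappa=\sup w/\inf w$ is finite, with both extrema taken over $\operatorname{supp}\psi$, then lossless deterministic weights exist whenever $N\ge CK^2\kappa/\eta$, for a universal constant $C$.*

The proof is in Appendix F. The only obstruction specific to MIS is thus $\inf v=0$. For soft BoN, where $K=1$ and $p_1=\pi_b$, we have $\kappa\le e^{\beta R}$. Hence $O(e^{\beta R}/\eta)$ drafts suffice for zero divergence, whereas (1) is small only when $N\gg e^{2\beta R}$.

## IV. Examples

### A. Two Drafts Can Be Lossless

Take one uniform drafter on $\{x,y\}$, with $N=2$ and $q=(3/7,4/7)$. The balance heuristic outputs $y$ with probability $15/28$. Now set $m(x)=(8/9,1/9)$ and $m(y)=(1/2,1/2)$. The resampling weights are proportional to $(8,1)$ for $x$ and $(6,6)$ for $y$, so

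$$\tilde\pi(y)=\frac14\Big(1+\frac6{6+8}+\frac6{6+1}\Big)=\frac47.$$

The bound (1) has increased, while the divergence has dropped to zero.

### B. The Cost of a Rarely Wanted Step

Keep the same drafter and let $q=(\epsilon,1-\epsilon)$ with $\epsilon\le1/4$. Then $w\le2$, $\kappa=(1-\epsilon)/\epsilon$, $\Delta\ge1/2$ and $\inf v=2\epsilon$. By Theorem 1, a lossless valid scheme needs $N\ge\kappa/128$, so the linear dependence on $\kappa$ in Theorem 5 is optimal. An unrestricted selection rule needs only $2^{-N}\le\epsilon$, that is, $N\ge\log_2(1+\kappa)$.

## V. Conclusion

We have determined the minimax KL error of valid MIS resampling under moment bounds of order at least three, its instance-wise order for bounded ratios, and when it can be zero. The constants are not optimized, and we have not tested the weights on language models. The cubic rate is attained explicitly, but the lossless weights are only shown to exist. Computing them efficiently remains open.

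## Appendix

Let $f(y)=y-1-\log y\ge0$. Since $\mathbb E_q\rho\le1$,

$$D_{\rm KL}(q\Vert\tilde\pi)\ge\mathbb E_qf(\rho).\tag{A1}$$

If $0<\hat\rho\le\rho$ and $\lambda>0$, then

$$D_{\rm KL}(q\Vert\tilde\pi)\le-\mathbb E_q\log\hat\rho\le\mathbb E_qf(\hat\rho/\lambda)-\log\mathbb E_q\hat\rho,\tag{A2}$$

because the gap in the last inequality equals $f(\mathbb E_q\hat\rho/\lambda)$.

For deterministic weights and a function $k(s)\le1/s$, define

$$\rho_k(x)=\sum_{i:\,m_i(x)>0}m_i(x)\,\mathbb E\,k(W_i(x)+T_{-i}).$$

By (3) and the identity $qm_i=\pi_iW_i$,

$$\rho_k\le\rho,\qquad \mathbb E_q\rho_k=\mathbb E[Tk(T);T>0].\tag{A3}$$

### A. Proof of Lemma 1

Conditioning on $X_i=x$ gives

$$\tilde\pi(x)=\sum_{i:\,m_i(x)>0}\pi_i(x)\,\mathbb E\frac{W_i(x)}{W_i(x)+T_{-i}},$$

which is (3). The lower bound in (4) follows from $W_i(x)\le v(x)$ and $T_{-i}\le T$.

For the upper bound, fix $a>0$ and put $\xi=a/(a+T)$ and $\zeta=W_i(X_i)/(a+T)$, so that $\xi+\zeta\le1$. Then

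$$\frac a{a+T_{-i}}=\xi+\frac{\xi\zeta}{1-\zeta}\le\xi+\frac{\xi^2}2+2\zeta^2.$$

Indeed, $\xi\zeta/(1-\zeta)$ is at most $2\xi\zeta$ if $\zeta\le1/2$, and at most $\zeta\le2\zeta^2$ otherwise.

Let $g(a)=\mathbb E[\xi+\xi^2/2]$ and $g(0)=0$. When $T>0$, the integrand has derivative $(1-\xi^2)(1-\xi)/T$, which decreases in $a$. When $T=0$, it is constant for $a>0$. Hence $g$ is concave on $[0,\infty)$.

Under the probabilities $\bar m_i(x)$, the mean of $W_i(x)$ is $u=u(x)$. Jensen's inequality therefore gives

$$\tilde\pi(x)\le N\psi(x)g(u)+2A\max_jp_j(x).$$

Divide by $q(x)=N\psi(x)u$. Since $\phi$ is convex, $g(u)/u=\phi(u)-\frac u2\phi'(u)\le\phi(u/2)$. ∎

### B. Proof of Theorem 1

Fix a realization of the weights and let $D_i=W_i(X_i)-\mu_i$. The identity $q-\sum_i\mu_i\pi_i=\sum_i\pi_i(W_i-\mu_i)$ implies that $\sum_i\mathbb E|D_i|\ge\Delta$.

Let $g(y)=e^{-y}-1+y$. This function is nonnegative, convex, increasing on $[0,\infty)$, and satisfies $g(y)\ge g(|y|)$. For $y\ge0$ we obtain

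$$\prod_i\mathbb Ee^{-yD_i}=\prod_i\big(1+\mathbb Eg(yD_i)\big)\ge1+\sum_ig(y\,\mathbb E|D_i|)\ge1+Ng(y\Delta/N).$$

Multiplying by $e^{-y(1+a)}$ and integrating over $y\ge0$ gives

$$\phi(a)\ge\frac1{1+a}+\frac{\Delta^2}{N(1+a)^2(1+a+\Delta/N)}.$$

As $\Delta\le2$ and $s\le1/4$, it follows that $\phi(s)\ge1-s+\Delta^2/(8N)=1+s$.

By (4), $\rho\ge1+s$ on $\{v\le s\}$. This inequality survives averaging over the weights and adding a fallback. Now apply (A1) and $f(1+s)\ge s^2/4$. ∎

### C. Proof of Theorem 2

We first prove a lemma that will also give Theorem 5. Let $k$ be either $1/s$ or its convex minorant

$$k_0(s)=\begin{cases}16-64s,&0\le s\le1/8,\\ 1/s,&s\ge1/8.\end{cases}$$

**Lemma 2.** *Suppose that $\Gamma\ge1$ satisfies $\mathbb E|k'(\bar T_{-i}/2)|\le\Gamma$ for all $i$, and that $1/M\le c\le1/(100\Gamma)$. There are deterministic valid weights with $T\ge\bar T/2$ such that, for $\lambda=\mathbb Ek(c+T)$ and all $x\in\mathcal S$:*

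*(i) if $\rho_k(x)<\lambda$, then $u(x)>c$ and $\rho_k(x)\ge\mathbb Ek(u(x)+T)$;*

*(ii) if $\rho_k(x)>\lambda$, then $v(x)<205\Gamma c/\eta$ and $\rho_k(x)\le\lambda+3\Gamma c$.*

*Proof.* **Assigning positions.** Assign each $x\in\mathcal S$ to a drafter attaining $v(x)$. For each drafter, process its steps in nonincreasing order of $q$, and place each in the position $\sigma(x)$ of that drafter with the least $q$-mass so far. This is Graham's largest-first scheduling rule.

At any stage after $x$ is placed, the latest arrival in its position found mass at most $1/M$ there and added at most $q(x)$. Passing to the limit,

$$q\{y:\sigma(y)=\sigma(x)\}\le1/M+q(x).\tag{A4}$$

**The fixed point.** For $t\in[0,1/2]^{\mathcal S}$, consider the valid weights

$$m_i(x)=(1-t(x))\bar m_i(x)+t(x)\mathbf 1\{i=\sigma(x)\}.$$

They satisfy $T\ge\bar T/2$ and $T_{-i}\ge\bar T_{-i}/2$.

For a fixed pool, the totals depend continuously on finitely many coordinates of $t$. The integrands defining $\rho_k(x)$ and $\lambda$ are bounded by $k(u(x)/2)$ and $k(c)$. By bounded convergence, both quantities are continuous in the product topology.

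The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Apply it to the map that sends each $t(x)$ to the projection of $t(x)+\rho_k(x)-\lambda$ onto $[0,1/2]$. At a fixed point,

$$\rho_k(x)<\lambda\implies t(x)=0,\qquad \rho_k(x)>\lambda\implies t(x)=1/2.$$

**Claim (i).** If $t(x)=0$, then $\rho_k(x)\ge\mathbb Ek(u(x)+T)$ because $k$ is decreasing. The right side can be below $\lambda$ only if $u(x)>c$.

**Claim (ii).** The function $G_i(a)=\mathbb Ek(a+T_{-i})$ is decreasing and $\Gamma$-Lipschitz on $[0,\infty)$. Jensen's inequality gives $G_i(c+\mu_i)\le\lambda$. Write $\sigma=\sigma(x)$ and $v=v(x)$. Since $t(x)=1/2$ and $\sum_i\bar m_i(x)\mu_i\le1/M\le c$,

$$\rho_k(x)\le\tfrac12\sum_i\bar m_i(x)G_i(0)+\tfrac12G_\sigma(v/2)\le\tfrac12(\lambda+2\Gamma c)+\tfrac12G_\sigma(v/2).\tag{A5}$$

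By (A4), $\bar m_\sigma\le1/M$ and $q(x)\le(1-\eta)v$, we have $\mu_\sigma\le\frac32c+\frac12(1-\eta)v$. Thus

$$v/2-(c+\mu_\sigma)\ge(\eta v-5c)/2.\tag{A6}$$

In particular $G_\sigma(v/2)\le\lambda+\frac52\Gamma c$, and (A5) gives $\rho_k(x)\le\lambda+3\Gamma c$.

Suppose now that $\eta v\ge205\Gamma c$. The gap in (A6) is then at least $100\Gamma c$, a number that is at most one. The variable $c+\mu_\sigma+T_{-\sigma}$ has mean $1+c\le2$, so it is at most $4$ with probability at least $1/2$. Since $|k'|\ge1/25$ on $(0,5]$,

$$G_\sigma(v/2)\le G_\sigma(c+\mu_\sigma)-2\Gamma c\le\lambda-2\Gamma c.$$

Then (A5) gives $\rho_k(x)\le\lambda$, a contradiction. ∎

To prove Theorem 2, apply Lemma 2 with $k=k_0$ and $\Gamma=64$. We have $1/2\le k_0(1+c)\le\lambda\le16$. Put $y=\rho_k(x)/\lambda$.

In case (ii), $f(y)\le(y-1)^2\le(384c)^2$.

In case (i), the Lipschitz bound gives $1-y\le128u$, and Jensen's inequality gives $1/y\le16(1+u)$. If $u\le1$, then $f(y)\le(1-y)^2/y\le32(128u)^2$. If $u>1$, then $f(y)\le\log(16(1+u))\le4u^2$.

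It remains to bound the lost mass. Since $1-e^{-a}\ge(1-e^{-1})a$ on $[0,1]$,

$$\mathbb Ee^{-\bar T/c}\le\exp\Big(-\sum_i\mathbb E\big[1-e^{-u(X_i)/c}\big]\Big)\le\exp\Big(-\frac{(1-e^{-1})\,q(u\le c)}c\Big).$$

Markov's inequality and $q(u\le c)\ge1/2$ give

$$\Pr(\bar T<1/4)\le e^{-1/(16c)}.\tag{A7}$$

By (A3), $\mathbb E_q\rho_k\ge\Pr(T\ge1/8)\ge1-e^{-1/(16c)}$. Substituting these bounds into (A2) completes the proof. ∎

### D. Proof of Theorem 3

**Upper bound.** Take $c=K\tau\ge1/M$. For finite $\theta$ we have $\mathbb E_qu^{\theta-1}\le\tau^\theta$, and hence

$$q(u>c)\le\tau^\theta c^{1-\theta}\le\tau,\qquad \mathbb E_q[u^2;u>c]\le\tau^\theta c^{3-\theta}\le\tau^3.$$

For $\theta=\infty$ both quantities vanish. Theorem 2 and (2) give the claim.

**The hard instance.** Put $a=\tau/4$ and $\epsilon=a/2800$. Let all drafters equal $p$, where on three steps $(x_-,x_0,x_+)$,

$$p=\Big(\frac12,\ \frac12-\frac1N,\ \frac1N\Big),\qquad q=\Big(\frac\epsilon2,\ 1-a-\frac\epsilon2,\ a\Big).$$

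Since $N\ge B/\tau\ge6$, we have $\|w\|_{L^\theta(p)}\le3+B/4\le B$. Also $\eta=1/2$, $v(x_-)=\epsilon$, $u(x_+)=a$ and $w(x_+)\ge1$.

Fix a realization of the weights. In this proof, $\rho$ includes the mass added by any fallback. With $Y=T+\epsilon$, (4) gives

$$d:=\mathbb E\frac{(Y-1)^2}Y=\phi(\epsilon)-1+\epsilon\le\rho(x_-)-1+\epsilon.\tag{A8}$$

Markov's inequality applied to $(Y-1)^2/Y$ yields

$$\Pr(T<1/2)\le6d,\qquad\Pr(T>2)\le2d,\qquad\Pr(T=0)\le ad.$$

**Bounding $A$.** Generate each $X_i$ by a fair coin, as either $x_-$ or an independent draw $X_i'$ from $p$ conditioned on $\{x_0,x_+\}$. Put $U=\sum_iW_i(X_i')$. Given $X'$, symmetry of the coins shows that $T\ge U/2$ with probability at least $1/2$. Hence $\Pr(U>4)\le4d$.

We have $\sum_iW_i(x_-)=\epsilon$ and $\operatorname{Var}(Y\mid X')=\frac14\sum_i(W_i(X_i')-W_i(x_-))^2$. It follows that

$$\sum_iW_i(X_i)^2\le2\epsilon^2+8\operatorname{Var}(Y\mid X').$$

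On $\{U\le4\}$ we have $Y\le5$, so $\operatorname{Var}(Y\mid X')\le5\,\mathbb E[(Y-1)^2/Y\mid X']$. The integrand defining $A$ is at most one, and therefore

$$A\le\Pr(T<1/2)+\Pr(U>4)+4(2\epsilon^2+40d)\le170d+8\epsilon^2.$$

**Comparing the two rare steps.** By Jensen's inequality,

$$\phi(\epsilon)-\phi(a/2)\ge\frac{a/2-\epsilon}{(1+a/2)^2}\ge\frac a4=700\epsilon.$$

By (4), $\rho(x_+)\le\phi(a/2)+2A+\Pr(T=0)/a$. Thus

$$\rho(x_-)-\rho(x_+)\ge700\epsilon-341d-16\epsilon^2.$$

Substituting (A8) gives

$$342\big(\rho(x_-)-1\big)+\big(1-\rho(x_+)\big)\ge358\epsilon.$$

This inequality is affine in $\rho$, so it also holds for randomized schemes. It forces $\rho(x_-)\ge1+\epsilon$ or $\rho(x_+)\le1-\epsilon$. Both steps have $q$-mass at least $\epsilon/2$, so (A1) gives $D_{\rm KL}(q\Vert\tilde\pi)\ge\epsilon^3/8$. ∎

### E. Proof of Theorem 4

Implied constants depend only on $B$, $K$ and $\eta$. Write $m=\bar m+\delta$. The vector $\delta(x)$ sums to zero on every $I_j$, while $\bar m(y)$ is constant on every $I_j$. Hence $\langle\delta(x),\bar m(y)\rangle=0$ for all $x,y\in\mathcal S$. On $I_{J(x)}$ we have $\bar m_i(x)\ge1/(KM)\ge t(x)/M$, which proves validity.

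Note that $z\le B$, $\mathbb E_q[1/z]\le K$ and $t^2z=O(1/N)$. Whenever $\pi_i(x)>0$, we have $W_i(x)=u(x)+z(x)\delta_i(x)$. So, in every realization,

$$W_i(x)=O(N^{-1/2}),\qquad\sum_im_i(x)W_i(x)=u(x)+z(x)t(x)^2(1-1/M)=O(1/N).\tag{A9}$$

**The first-order term.** By orthogonality,

$$\sum_im_i(x)\mu_i=\sum_yq(y)\langle m(x),m(y)\rangle=\frac1N\sum_j\frac{p_j(x)}{K\psi(x)}\mathbb E_{p_j}w+\sum_yq(y)\langle\delta(x),\delta(y)\rangle.$$

Given the pilots, the vectors $\delta(y)$ are independent and centered. Only $y=x$ survives when the last sum is averaged over $\sigma$. Using $q=zp_J$, the function $b$ defined in (5) satisfies

$$\mathbb E_\sigma b(x)=\frac1N\Big(w(x)-\sum_j\frac{p_j(x)}{K\psi(x)}\mathbb E_{p_j}w\Big)+t(x)^2\Big(1-\frac1M\Big)z(x)\big(1-p_{J(x)}(x)\big).$$

If $z(x)\ge z_0:=2BK/((M-1)\eta)$, the cap $1/K^2$ is never active and the last term equals $h(x)/N$. Averaging over the pilots then gives $\mathbb Eb(x)=B/N$ exactly. On the remaining steps, whose $q$-mass is at most $Kz_0=O(1/N)$, we have $|\mathbb Eb(x)-B/N|\le2B/N$. Therefore

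$$\sum_xq(x)\big(\mathbb Eb(x)-B/N\big)^2=O(N^{-3}).\tag{A10}$$

**The remainder.** Fix the weights and put $V_i=\mathbb EW_i(X_i)^2$. Averaging (A9) over $q$ gives $\sum_iV_i=O(1/N)$. For independent centered variables $D_i$, Rosenthal's inequality states that

$$\mathbb E\Big(\sum_i D_i\Big)^6\le C\Big(\sum_i\mathbb ED_i^6+\Big(\sum_i\mathbb ED_i^2\Big)^3\Big).$$

Consequently $T-1$ and each $E_i:=W_i(x)+T_{-i}-1$ have sixth moment $O(N^{-3})$. Furthermore,

$$\mathbb EE_i=W_i(x)-\mu_i,\qquad|\mathbb EE_i^2-\operatorname{Var}T|\le W_i(x)^2+V_i.$$

Take $k(s)=\sum_{n=0}^5(1-s)^n=(1-(1-s)^6)/s$. By (A9), $\sum_im_i(x)W_i(x)^2=O(N^{-3/2})$. Also $\sum_im_i(x)V_i\le(1/M+t(x))\sum_iV_i$. Expanding $k(1+E_i)$ thus gives

$$\rho_k(x)=1+\operatorname{Var}T-b(x)+O\big(N^{-3/2}+t(x)/N\big).$$

Let $\hat\rho$ be the average of $\rho_k$ over the weights, and set $\lambda=1+\mathbb E\operatorname{Var}(T\mid m)-B/N=1+O(1/N)$. From (A10), $t\le1$ and $t^2=O(1/(Nz))$, we obtain

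$$\sup_{\mathcal S}|\hat\rho-\lambda|=O(1/N),\qquad\mathbb E_q(\hat\rho-\lambda)^2=O(N^{-3}).$$

By (A3), $\hat\rho\le\rho$ and $\mathbb E_q\hat\rho=1-\mathbb E(T-1)^6=1-O(N^{-3})$. For large $N$, (A2) and the bound $f(1+y)\le y^2$ on $|y|\le1/2$ complete the proof. ∎

### F. Proof of Theorem 5

Clearly (b) implies (a). If (a) holds, then $\inf v>0$, by Theorem 1 when $\Delta>0$ and by the remark after (2) when $\Delta=0$. The scheme is itself a selection rule, so (c) holds.

For the remaining claims, apply Lemma 2 with $k(s)=1/s$ and $c=K\sup w/N$. If its hypotheses hold and

$$\inf v\ge205\Gamma c/\eta,\tag{A11}$$

then neither case (i) nor case (ii) can occur, so $\rho$ is constant. Finiteness of $\Gamma$ implies that $T>0$ almost surely. Hence $\mathbb E_q\rho=1$ and $\tilde\pi=q$. It remains to bound $4\,\mathbb E\bar T_{-i}^{-2}$ by a suitable $\Gamma$.

**(c) implies (b).** Suppose that a selection rule has output law $q$ with $N_0=KM_0$ drafts. A union bound gives $w\le N_0$. If every draft lies in $\{w\le y\}$, then so does the output. This event therefore has probability at most $q(w\le y)\le y$.

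Let $Y$ be the sum of $w$ over a group containing $3M_0$ drafts from each drafter. Then $\Pr(Y\le y)\le y^3$, which gives $\mathbb EY^{-2}\le3$.

For $M>3M_0$, the positions other than $i$ contain $n=\lfloor(M-1)/(3M_0)\rfloor$ disjoint groups, and $N/n\le6N_0$. By convexity,

$$4\,\mathbb E\bar T_{-i}^{-2}\le12(N/n)^2\le432N_0^2=:\Gamma.$$

This bound does not depend on $M$, while $c\to0$. The hypotheses of Lemma 2 and (A11) therefore hold for all large $M$.

**The quantitative bound.** Put $w_-=\inf w\le1$ and suppose that $N\ge205\cdot272\,K^2\kappa/\eta$. Equivalently,

$$c\le\frac{\eta w_-}{205\cdot272\,K}.$$

Always $\bar T_{-i}\ge w_-/2$, and $\bar T_{-i}\ge1/8$ whenever $\bar T\ge1/4$. By (A7) and $c\le w_-/16$,

$$4\,\mathbb E\bar T_{-i}^{-2}\le4\big(64+4w_-^{-2}e^{-1/w_-}\big)\le272=:\Gamma.$$

Then $1/M\le c\le1/(100\Gamma)$, and (A11) follows from $v\ge w/K\ge w_-/K$. ∎
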